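# Graph Powering Clusters the Geometric Block Model Optimally

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Spectral clustering looks for communities in a network by computing an eigenvector of a matrix attached to it. When the average degree is constant, a matrix that suits a locally tree-like network can be useless on a network full of triangles. Boix [4] tested the standard matrices on two benchmarks, the symmetric Stochastic Block Model (SSBM) and a Gaussian Geometric Block Model. None of them handled both, and he proposed to power the graph first.

On the SSBM this proposal is known to work. Building on Massoulié [13], Boix [4] showed that the related distance matrix reaches the Kesten–Stigum threshold. Abbe, Boix, Ralli and Sandon [1, Theorem 2] showed the same for the powered graph. On the geometric model the evidence has been numerical, and the success of powering is Conjecture 2 of [1].

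We prove that powering works on the geometric model, for every separation of the communities and almost every degree at which there is a giant component. We also prove that no algorithm is asymptotically more accurate.

### 1.1 The Gaussian Geometric Block Model (GGBM)

**Definition 1 (Gaussian Geometric Block Model).** Fix $d\ge2$ and $D>0$. To sample $(X,G)\sim\mathsf{GGBM}(n,D,T)$, draw independent uniform labels $X_v\in\{-1,+1\}$ for $v\in[n]$, and then independent positions $p_v\sim\mathcal N(X_v\frac D2e_1,I_d)$. Join $u$ and $v$ when $|p_u-p_v|\le T$. Only the graph $G$ is observed.

The papers [1, 4] take $d=2$. We work throughout in the constant-degree regime $nT^d\to t^d\in(0,\infty)$. The density of a position, and the conditional mean of a label given the position, are
$$f(x)=(2\pi)^{-d/2}e^{-|x|^2/2-D^2/8}\cosh(Dx_1/2),\qquad \tau(x)=\tanh(Dx_1/2).$$

Near $x$, the graph resembles continuum percolation with connection radius $1$ and intensity
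$$\lambda(x)=t^df(x).$$
Let $\lambda_c$ be the critical intensity of continuum percolation. At intensity $s$, let $\theta(s)$ be the probability that an added point lies in an infinite component. For $s>\lambda_c$, let $\mu(s)\ge1$ be the *time constant*, the limiting ratio of graph distance to Euclidean distance in that component. Write $\lambda_*=\max\lambda$. Giant components appear when $\lambda_*>\lambda_c$, that is, when
$$t>t_c:=(\lambda_c/\max f)^{1/d}.$$

### 1.2 Graph powering

**Definition 2 (Graph power).** The $r$th power of $G$ has the matrix $A^{(r)}_{uv}=1(d_G(u,v)\le r)$.

**Powering algorithm.** Compute orthonormal eigenvectors $\phi_1,\phi_2$ for the two largest eigenvalues of $A^{(r)}$, chosen so that $\phi_1\ge0$ and $\phi_2$ has a positive entry. Output $\hat X_v=+1$ if $\phi_2(v)>0$, and $\hat X_v=-1$ otherwise.

### 1.3 Recovery regimes

**Definition 3 (Agreement).** The agreement of two label vectors is $\operatorname{agr}(X,\hat X)=\frac12+\frac1{2n}|\langle X,\hat X\rangle|$. An algorithm solves *weak recovery* if its agreement exceeds some constant larger than $\frac12$ with high probability (whp).

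**Definition 4 (Regular parameters).** A value $t>t_c$ is *regular* in each of the following cases:

- $D<2$ and $\mu$ has a left derivative at $\lambda_*$;
- $D=2$;
- $D>2$ and $\lambda(0)\ne\lambda_c$.

Since $\mu$ is monotone, almost every $t>t_c$ is regular, for every $D>0$. Define
$$a^*(D,t)=\frac12+\frac12\int_{\mathbb R^d}|\tau(x)|\,\theta(\lambda(x))f(x)\,dx .$$
This exceeds $\frac12$ exactly when $t>t_c$. It is the agreement of an oracle that knows the position of every vertex in a giant component and guesses on the other vertices.

**Theorem 5 (Powering clusters the GGBM).** *Let $D>0$ and let $t>t_c$ be regular. There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon_1\in(0,\varepsilon_0)$ and $\eta>0$. With high probability, for every integer $r$ with $\varepsilon_1\le Tr\le\varepsilon_0$, the powering algorithm satisfies*
$$\operatorname{agr}(X,\hat X)\ge a^*(D,t)-\eta .$$
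*Moreover, the median entry of $\phi_2$ is $0$, so rounding by the median gives the same output.*

**Theorem 6 (Optimality).** *For all $D,t,\eta>0$, every algorithm has $\operatorname{agr}(X,\hat X)\le a^*(D,t)+\eta$ whp.*

The scale $1/T$ can be read from the graph. Let $\ell(G)$ be the median of $d_G(u,v)$ over all connected pairs.

**Corollary 7.** *Let $D>0$ and $t>t_c$.*

1. *If $t$ is regular, then for every small enough $\varepsilon>0$, powering with $r=\lfloor\varepsilon\ell(G)\rfloor$ has agreement $a^*(D,t)+o(1)$ in probability.*
2. *For any $t>t_c$ and $\eta>0$, the same procedure has agreement at least $a^*(D,t)-\eta$ whp if a suitable, arbitrarily small, fraction of the vertices is set aside first.*

Typical distances in the SSBM are of order $\log n$, and [1, Theorem 2] applies when $r$ is a small multiple of $\log n$. So in both models, the second eigenvector of the graph powered to a small multiple of its typical distance finds the communities down to the information-theoretic threshold.

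Theorem 5 goes beyond Conjecture 2 of [1] in giving the optimal agreement and in covering all $d\ge2$. It falls short of the conjecture's wording in two respects: it omits a null set of $t$, and it measures $r$ against the median distance instead of the diameter. Section 4.3 states what remains.

Earlier guarantees for spectral clustering in geometric block models, such as [2, 3, 8, 12], need degrees that grow with $n$. At constant degree, Dubin, Gorski and Michelen [7] proved that the giant component converges as a metric space when the points are uniform on a compact manifold. The GGBM poses two further difficulties. Its intensity passes through $\lambda_c$, and its limit involves the functions $\theta$ and $\mu$, for which no formulas are known.

### 1.4 Overview of Paper

In Section 2, we show that $A^{(r)}/n$ converges to an integral operator. Comparing the GGBM with homogeneous percolation was suggested in [4, Section 4.2], and a proof plan for the conjecture appears in [1, Section 5.4]. Our patching of local distance estimates is in the spirit of [7, 9], and the passage from kernels to matrices is in the spirit of [10].

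In Section 3, we determine the signs of the second eigenfunction. A reflection inequality gives the signs of the top odd eigenfunction, and a comparison with a Schrödinger operator shows that this eigenfunction comes second. The localization and harmonic approximation techniques are adapted from semiclassical analysis [16]. The localization of kernel eigenfunctions at the modes of a density is studied in [15].

In Section 4, we prove Theorems 5 and 6 and Corollary 7.

## 2 The Continuum Limit of the Powered Graph

Let $\Omega=\{\lambda>\lambda_c\}$, a bounded open set. On $\Omega$ put
$$m(x)=\theta(\lambda(x))f(x),\qquad \nu(dx)=m(x)\,dx,\qquad g(x)=\mu(\lambda(x)),$$
and set $m=0$ elsewhere. The *weighted length* of a curve in $\Omega$ is the integral of $g$ along it. Let $\rho(x,y)\in[0,\infty]$ be the infimum of the weighted lengths of curves in $\Omega$ from $x$ to $y$.

Let $\mathcal G$ be the union of the components of $G$ whose Euclidean diameter is at least $\sqrt T$, and let $\nu_n=\frac1n\sum_{v\in\mathcal G}\delta_{p_v}$. We identify vertices with their positions.

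### 2.1 Percolation estimates

We use the following published facts about continuum percolation with connection radius $1$.

**Theorem 8.**

1. ([14, Chapter 9], [11, Theorem 3.2]) *The function $\theta$ is nondecreasing and vanishes below $\lambda_c$. Above $\lambda_c$ it is positive and smooth, and the infinite component is unique.*
2. ([14, Chapter 10]) *At intensity $s\ne\lambda_c$, the probability that an added point lies in a finite component of at least $k$ vertices is at most $\exp(-c_sk^{(d-1)/d})$ for large $k$.*
3. ([17]) *Let $s>\lambda_c$ and $\eta>0$. The probability that two added points $x,y$ lie in the infinite component at a graph distance outside $(1\pm\eta)\mu(s)|x-y|$ is at most $\exp(-c_{s,\eta}|x-y|)$ for large $|x-y|$.*
4. ([7, Lemma 11], [6, Theorem 1]) *The function $\mu$ is nonincreasing, and it is Lipschitz on $[s,\infty)$ for each $s>\lambda_c$.*

We couple all intensities. Take a unit-rate Poisson process of points $(x,y)\in\mathbb R^d\times(0,\infty)$, and let $\Pi_s$ consist of those $x$ with $y\le sT^{-d}$. Join points of $\Pi_s$ at distance at most $T$. Write $d_s$ for the graph distance and $C_s$ for the infinite component, which is empty when $s<\lambda_c$. The sets $C_s$ increase with $s$.

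If we order the points by $y/f(x)$, their first coordinates are independent with density $f$. We take the first $n$ as the set $P$ of positions.

Fix $s\ne\lambda_c$, $\eta>0$ and a bounded region. Within this region the following hold whp, where $o(1)$ denotes convergence in probability.

- **(a)** $\Pi_s\cap\{\lambda\ge s+\eta\}\subseteq P$ and $P\cap\{\lambda\le s-\eta\}\subseteq\Pi_s$.
- **(b)** Every point of $\Pi_s$ whose component has diameter at least $\sqrt T/2$ lies in $C_s$.
- **(c)** For each fixed cube $\Gamma$, $|C_s\cap\Gamma|/n=t^{-d}s\theta(s)|\Gamma|+o(1)$.
- **(d)** $Td_s(x,y)=\mu(s)|x-y|+o(1)$, uniformly over $x,y\in C_s$.

Indeed, (a) holds because the $n$th value of $y/f(x)$ is $(1+o(1))n$, and (c) is the ergodic theorem. Theorem 8 and the Mecke formula show that the expected number of points violating (b) tends to zero. They give (d) in the same way for pairs with $|x-y|\ge\sqrt T$. A closer pair can be joined through a third point of $C_s$ at a small fixed distance, which exists by (c).

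Each argument below uses only finitely many intensities and cubes.

### 2.2 Proof: Convergence of vertices and distances

**Lemma 9.** *For all $D,t>0$, $\nu_n\to\nu$ weakly, in probability.*

*Proof.* Suppose that $s<\lambda<s'$ on a closed cube $\Gamma$, where $s,s'\ne\lambda_c$. These inequalities hold with a margin on a neighborhood of $\Gamma$. From each vertex of $\mathcal G$, some path reaches distance $\sqrt T/2$ while staying within distance $\sqrt T$. So (a) and (b) give, whp,
$$C_s\cap\Gamma\subseteq\mathcal G\cap\Gamma\subseteq C_{s'}\cap\Gamma .$$
The function $m$ is bounded, and it is continuous off the null set $\{\lambda=\lambda_c\}$. Subdividing and applying (c), we get $\nu_n(\Gamma)\to\nu(\Gamma)$ for every cube. Tightness holds because $\nu_n$ is dominated by the empirical measure of $P$. □

For the rest of this section, assume that $t>t_c$ and that $\nabla\lambda\ne0$ on $\{\lambda=\lambda_c\}$. The only critical points of $\lambda$ are its maxima and the origin, so this holds for every regular $t$.

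**Lemma 10.** *For every $\eta>0$, all but $o(n^2)$ pairs $(u,v)\in\mathcal G^2$ lie in $\Omega^2$ and satisfy*
$$(1-\eta)\rho(p_u,p_v)-\eta\le Td_G(u,v)\le\rho(p_u,p_v)+\eta .$$
*Only $o(n^2)$ pairs outside $\mathcal G^2$ are connected. Both bounds hold in probability.*

*Proof.* A connected pair outside $\mathcal G^2$ is at Euclidean distance less than $\sqrt T$. The expected number of such pairs is $O(n+n^2T^{d/2})$, which proves the second assertion.

For the first, it suffices to prove the inequalities whp with errors $O(\eta)$ and with $O(\eta n^2)$ exceptions, for each $\eta$. Choose a finite union $K\subset\Omega$ of closed dyadic cubes with $\nu(\Omega\setminus K)<\eta$. Choose $s_K$ with $\lambda_c<s_K<\min_K\lambda$.

*Upper bound.* If $\lambda>s>\lambda_c$ on the closed ball $B(x,3\mu(s)a)$, then whp
$$Td_G(z,z')\le\mu(s)|z-z'|+o(1)\qquad\text{for all }z,z'\in C_s\cap B(x,a).\tag{1}$$
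This is because, by (d), a shortest path in $C_s$ from $z$ to $z'$ stays in the larger ball. By (a) it is then a path of $G$.

Cut $K$ into cubes $\Gamma$ of diameter at most $a$, with centers $x_\Gamma$. For small $a$, choose $s_\Gamma\ge s_K$ so that $\lambda>s_\Gamma$ on $B(x_\Gamma,3\mu(s_K)a)$, and so that $\max_\Gamma(\lambda(x_\Gamma)-s_\Gamma)\to0$ as $a\to0$. Call the points of $C_{s_\Gamma}\cap\Gamma$ *good*. They belong to $\mathcal G$ whp. By (c) and Lemma 9, we can fix $a\le\eta/\mu(s_K)$ so that whp all but $2\eta n$ vertices of $\mathcal G$ are good.

Let $\Gamma,\Gamma'$ lie in the same component of $\Omega$. Join their centers by a polygon in $\Omega$ of weighted length at most $\rho(x_\Gamma,x_{\Gamma'})+\eta$. Pick $\underline s\in(\lambda_c,s_K]$ below the minimum of $\lambda$ on the polygon.

Subdivide the polygon at points $x_0,\dots,x_N$. If the subdivision is fine enough, we can choose $s_i\ge\underline s$ slightly below $\lambda(x_i)$ with two properties. First, (1) applies with $s=s_i$ to a ball around $x_i$ having $x_{i+1}$ in its interior. Second,
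$$\sum_i\mu(s_i)|x_{i+1}-x_i|\le\rho(x_\Gamma,x_{\Gamma'})+2\eta .$$

By (c) there are points $z_i\in C_{\underline s}$ with $|z_i-x_i|=o(1)$. Since the sets $C_s$ are nested, (1) applies to each pair $z_i,z_{i+1}$. It also applies to $z_0$ and any good $u\in\Gamma$, and to $z_N$ and any good $v\in\Gamma'$. Summing gives $Td_G(u,v)\le\rho(p_u,p_v)+7\eta$ for all these $u,v$.

*Lower bound.* We must exclude shortcuts through the critical region. Fix a small $\delta>0$ and write $\Omega^\delta=\{\lambda>\lambda_c-\delta\}$. Then
$$\text{whp no path of $G$ that starts in $\Omega$ leaves $\Omega^\delta$.}\tag{2}$$
Indeed, such a path would contain a piece of diameter bounded below inside $\{\lambda_c-\delta\le\lambda\le\lambda_c-\delta/2\}$. This contradicts (a) and (b) with $s=\lambda_c-\delta/4$.

Let $\rho_\delta$ be the length metric on $\Omega^{2\delta}$ with weight $g_\delta=\mu(\lambda+3\delta)$. This weight is at most $\mu(\lambda_c+\delta)$. Choose $a'\le\delta/\mu(\lambda_c+\delta)$ so that $\lambda$ varies by at most $\delta/4$ over distance $2a'$.

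Cut any path between vertices $u,v\in K$ as follows: $z_0=p_u$, and $z_{i+1}$ is the first subsequent vertex at distance at least $a'$ from $z_i$. For each complete piece, choose $s\in[\lambda(z_i)+2\delta,\lambda(z_i)+\frac52\delta]$ from a fixed finite grid. By (a) and (b), the piece lies in $C_s$. By (d), it has at least $(1-\delta)\mu(s)|z_{i+1}-z_i|/T$ edges.

On the segment $[z_i,z_{i+1}]$ we have $g_\delta\le\mu(s)$. The segment spanning the final, incomplete piece has $g_\delta$-length at most $\delta$. Hence whp, for all such $u,v$,
$$Td_G(u,v)\ge(1-\delta)\rho_\delta(p_u,p_v)-\delta .$$

It remains to compare $\rho_\delta$ with $\rho$. Choose $b>0$ such that $|\nabla\lambda|^2\ge b$ on $\{|\lambda-\lambda_c|\le b\}$, and set
$$\Phi(x)=x+(4\delta/b)\nabla\lambda(x).$$
This map moves points by $O(\delta)$ and stretches lengths by at most $1+O(\delta)$. Let $x\in\Omega^{2\delta}$, with $\delta$ small.

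- If $\lambda(x)\le\lambda_c+b$, then $\lambda(\Phi x)\ge\lambda(x)+3\delta$. So $\Phi x\in\Omega$ and $g(\Phi x)\le g_\delta(x)$.
- If $\lambda(x)>\lambda_c+b$, then $\Phi x\in\Omega$, and $g(\Phi x)\le(1+O(\delta))g_\delta(x)$ by Theorem 8(4).

Applying $\Phi$ to curves gives $\rho\le(1+O(\delta))\rho_\delta+O_K(\delta)$ on $K^2$. Taking $\delta$ small finishes the proof. □

### 2.3 Proof: Convergence of the spectrum

For $\varepsilon>0$, let $\mathcal K_\varepsilon$ be the Hilbert–Schmidt operator on $L^2(\nu)$ with kernel
$$k(x,y)=1(\rho(x,y)\le\varepsilon).$$
Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be its positive eigenvalues, padded with zeros if necessary. Kernels and functions are extended by zero outside $\Omega$.

Each sphere $\{y:\rho(x,y)=\varepsilon\}$ is Lebesgue-null. To see this, note that $\rho(x,\cdot)$ is locally Lipschitz where it is finite. Following a nearly shortest curve from $y\ne x$, we find for every small $a$ a point $y'$ with $|y'-y|=a$ and $\rho(x,y')\le\rho(x,y)-a/2$. So the gradient of $\rho(x,\cdot)$ is nonzero wherever it exists away from $x$. But the gradient of a Lipschitz function vanishes almost everywhere on each level set.

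It follows that $k$ is continuous $\nu\otimes\nu$-almost everywhere, and that $\mathcal K_\varepsilon$ maps $L^2(\nu)$ to bounded continuous functions on $\Omega$. For such a function $\psi$, define the vector
$$\psi^{(n)}(v)=n^{-1/2}\psi(p_v)1(v\in\mathcal G).$$

Call a sequence of realizations *convergent* if the conclusions of Lemmas 9 and 10 hold as ordinary limits. If all the graphs are placed on one probability space, then every subsequence has a further subsequence that is almost surely convergent.

**Theorem 11.** *Consider a convergent sequence of realizations, and integers $r$ with $Tr\to\varepsilon\in(0,\infty)$. The $j$th largest eigenvalue of $A^{(r)}/n$ tends to $\Lambda_j$. If $\Lambda_j$ is positive and simple, with unit eigenfunction $\psi$, then the $j$th unit eigenvector is within $o(1)$ of $\pm\psi^{(n)}$, and for large $n$ it vanishes outside $\mathcal G$.*

*Proof.* Let $M_{uv}=k(p_u,p_v)1(u,v\in\mathcal G)$, and fix $\eta>0$. By Lemma 10, apart from $o(n^2)$ pairs, $A^{(r)}$ and $M$ differ only where $|\rho(p_u,p_v)-\varepsilon|\le\eta$. The limiting proportion of these pairs is at most $\nu\otimes\nu\{|\rho-\varepsilon|\le\eta\}$, which tends to zero with $\eta$. Therefore $\|A^{(r)}-M\|_F=o(n)$.

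Take a finite part $k'=\sum_i\kappa_i\psi_i\otimes\psi_i$ of the spectral expansion of $k$, with all $\kappa_i\ne0$ and $\|k-k'\|_{L^2(\nu\otimes\nu)}<\eta$. The functions $(k-k')^2$ and $\psi_i\psi_{i'}$ are bounded and almost everywhere continuous. So Lemma 9 shows that the vectors $\psi_i^{(n)}$ are asymptotically orthonormal, and that
$$\limsup_n\Big\|\tfrac1nA^{(r)}-\sum_i\kappa_i\psi_i^{(n)}(\psi_i^{(n)})^{\mathsf T}\Big\|_F\le\eta .$$

A symmetric perturbation moves each eigenvalue by at most its norm. By the Davis–Kahan theorem [5], it moves a simple unit eigenvector, up to sign, by at most a constant times its norm divided by the gap. Letting $\eta\to0$ proves both convergence statements.

Finally, $\mathcal G$ is a union of components, so $A^{(r)}$ is block diagonal. The block outside $\mathcal G$ has norm $o(n)$, so an eigenvector with eigenvalue of order $n$ vanishes there. □

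## 3 The Second Eigenfunction

Write $x=(x_1,x_\perp)$, $\sigma x=(-x_1,x_\perp)$ and $\Omega_\pm=\Omega\cap\{\pm x_1>0\}$. We call the hyperplane $x_1=0$ the *mirror*. We have
$$\lambda=\lambda_*e^{-Q},\qquad Q(x)=q(x_1)+\tfrac12|x_\perp|^2,$$
where $q(s)=s^2/2-\log\cosh(Ds/2)+\text{const}$ has minimum $0$. From $q'(s)=s-\frac D2\tanh(Ds/2)$ we obtain three cases.

- If $D<2$, then $q(s)\asymp s^2$ and $q''(0)=1-D^2/4$.
- If $D=2$, then $q(s)\asymp\min(s^4,s^2)$ and $|q'(s)|\le|s|^3$.
- If $D>2$, then $q(s)\asymp(s-s_*)^2$ on $[0,\infty)$, for some $s_*>0$.

In each case the sublevel sets of $q$ on $(0,\infty)$ are intervals. Shrinking $x_\perp$ to zero then shows that $\Omega_+$ is connected. If $0\in\Omega$, then $\Omega$ is connected. If $\lambda(0)<\lambda_c$, then $\Omega_+$ and $\Omega_-$ lie at positive distance from the mirror.

In this section we assume that $t$ is regular and $0\in\Omega$. The operator $\mathcal K_\varepsilon$ commutes with $\sigma$. We write $\Lambda_j^+$ and $\Lambda_j^-$ for its eigenvalues on even and on odd functions.

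**Theorem 12.** *For all small enough $\varepsilon>0$, the eigenvalue $\Lambda_2$ is positive and simple. It has an eigenfunction that is strictly positive on $\Omega_+$ and strictly negative on $\Omega_-$.*

### 3.1 Proof: The signs of the top odd eigenfunction

We need a Perron–Frobenius lemma for kernels that may vanish near the diagonal.

**Lemma 13.** *Let $\Omega'\subseteq\Omega$ be open and connected. Consider a bounded, symmetric, nonnegative kernel on $\Omega'$ whose operator maps $L^2(\nu)$ to continuous functions. Suppose that the kernel equals $1$ on a symmetric open set $O\subseteq\Omega'\times\Omega'$, and that every section $O_x=\{y:(x,y)\in O\}$ is nonempty. Then the top eigenvalue is positive and simple, and it has a strictly positive eigenfunction.*

*Proof.* Testing on the constant function shows that the top eigenvalue is positive. If $\psi$ is a top eigenfunction, then so is $|\psi|$, by the variational principle. Both are continuous, so the eigenvalue equation holds pointwise.

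Let $Z$ be the zero set of $\psi$. If $x\in Z$, the equation for $|\psi|$ at $x$ gives $O_x\subseteq Z$. Pick $y\in O_x$. Then also $O_y\subseteq Z$, and $O_y$ is a neighborhood of $x$. So $Z$ is open and closed, and hence empty. Every top eigenfunction therefore has constant sign, and no two of them can be orthogonal. □

Taking $O=\{\rho<\varepsilon\}$ shows that $\Lambda_1$ is simple with a positive eigenfunction. This eigenfunction must be even, so $\Lambda_1=\Lambda_1^+>\Lambda_1^-$.

**Lemma 14 (Strict reflection inequality).** *For all $x,y\in\Omega_+$, $\rho(x,y)<\rho(x,\sigma y)$.*

*Proof.* Take any curve from $x$ to $\sigma y$ of weighted length at most $L=\rho(x,\sigma y)+1$. Fold it into the half-space $z_1\ge0$. This gives a curve $\gamma$ from $x$ to $y$, of the same weighted length, that touches the mirror. We shorten it by an amount independent of $\gamma$.

Write $z=R(\cos\alpha,\omega\sin\alpha)$ with $|\omega|=1$ and $0\le\alpha\le\pi/2$. The Euclidean metric is
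$$dR^2+R^2d\alpha^2+R^2\sin^2\alpha\,|d\omega|^2 .$$
Fix $\alpha_0<\pi/2$ larger than the angles of $x$ and $y$. Let $\Psi$ be the map that replaces $\alpha$ by $\min(\alpha,\alpha_0)$. It does not increase Euclidean lengths. It preserves $|z|$ and does not decrease $z_1$, so $\lambda(\Psi z)\ge\lambda(z)$ by the formula for $f$. Thus $\Psi\gamma$ joins $x$ to $y$ in $\Omega$, and $g(\Psi z)\le g(z)$.

By continuity of $g$, we can choose $0<b<a<\min(|x|,|y|)$ such that the closed ball $B=B(0,a)$ lies in $\Omega$ and
$$a\sin\alpha_0\max_Bg<(a-b)\min_Bg .$$

Suppose that $\gamma$ meets $B(0,b)$. The part of $\Psi\gamma$ between its first and last visits to $B$ has weighted length at least $2(a-b)\min_Bg$. The chord with the same endpoints has Euclidean length at most $2a\sin\alpha_0$. Replacing that part by the chord saves a fixed amount.

Suppose instead that $\gamma$ avoids $B(0,b)$, and parametrize it by arc length. Since $g\ge1$, its length is at most $L$. Over the times when $\alpha>\alpha_0$, we have $\int R|\alpha'|\ge b(\pi/2-\alpha_0)$. At those times the speed of $\Psi\gamma$ is at most $1-R^2\alpha'^2/2$. By Cauchy–Schwarz, $\Psi$ saves at least $b^2(\pi/2-\alpha_0)^2/(2L)$. □

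**Lemma 15.** *If $2\varepsilon$ is less than the Euclidean diameter of $\Omega_+$, then $\Lambda_1^-$ is positive and is simple among odd functions. It has an eigenfunction that is strictly positive on $\Omega_+$.*

*Proof.* Identify odd functions with their restrictions to $\Omega_+$. By Lemma 14, the kernel becomes
$$k(x,y)-k(x,\sigma y)=1\big(\rho(x,y)\le\varepsilon<\rho(x,\sigma y)\big).$$
We apply Lemma 13 with $O=\{(x,y):\rho(x,y)<\varepsilon<\rho(x,\sigma y)\}$. This set is open and symmetric, so we only need to show that each $O_x$ is nonempty.

Choose $z\in\Omega_+$ with $\rho(x,z)>\varepsilon$, and put $\delta=\min\{\varepsilon,\rho(\sigma x,z)-\rho(x,z)\}$. By Lemma 14, $\delta>0$. On a curve from $x$ to $z$ of weighted length at most $\rho(x,z)+\delta/4$, take a point $y$ with $\rho(x,y)=\varepsilon-\delta/4$. Then
$$\rho(\sigma x,y)\ge\rho(\sigma x,z)-\rho(y,z)\ge\tfrac34\delta+\rho(x,y)>\varepsilon .$$
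The point $y$ is strictly closer to $x$ than to $\sigma x$, so it lies in $\Omega_+$. Hence $y\in O_x$. □

### 3.2 Proof: The top odd eigenfunction comes second

To prove Theorem 12, it remains to show that $\Lambda_1^->\Lambda_2^+$ for small $\varepsilon$. Below, $c$ and $C$ denote positive constants that depend only on $d,D,t$.

Let $m_*=\max m$ and $g_*=\min g$. Both are attained where $\lambda=\lambda_*$. Put $h=\varepsilon/g_*$, let $B_h$ be the ball of radius $h$, and define
$$\kappa(x,y)=\frac{\sqrt{m(x)m(y)}}{m_*|B_h|}\,k(x,y)\ \le\ \frac{1(|x-y|\le h)}{|B_h|}.\tag{3}$$

Let $H=I-\kappa$ on $L^2(\mathbb R^d,dx)$. Write $E_j^\pm(\cdot)$ for the increasing min–max values of an operator on even and on odd functions. Conjugation by $\sqrt m$ gives $E_j^\pm(H)=1-\Lambda_j^\pm/(m_*|B_h|)$. Our goal is therefore $E_1^-(H)<E_2^+(H)$.

With $V(x)=1-\int\kappa(x,y)\,dy$, we have
$$\langle u,Hu\rangle=\frac12\iint\kappa(x,y)(u(x)-u(y))^2+\int Vu^2 .\tag{4}$$
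Since $\theta$ is nondecreasing, $m/m_*\le e^{-Q}$. Therefore
$$V\ge1-e^{-Q/2}\ge c\min(Q,1).\tag{5}$$

We next define the comparison operator. Let $F(s)=s\theta(s)\mu(s)^{-d}$, and fix $s_0>0$ with $\lambda_*e^{-2s_0}>\lambda_c$. Set
$$w(s)=1-F(\lambda_*e^{-s})/F(\lambda_*)\qquad(0\le s\le s_0),$$
and extend $w$ with slope $1$ beyond $s_0$. By Theorem 8, $F$ is locally Lipschitz above $\lambda_c$, and $F(s)/s$ is positive and nondecreasing there. Hence $w(0)=0$ and
$$c(s'-s)\le w(s')-w(s)\le C(s'-s)\qquad(0\le s\le s').\tag{6}$$
Put $U=w(Q)$, $c_1=1/(2d+4)$ and
$$S=-c_1h^2\Delta+U .$$
We postpone the proofs of the following two claims.

**Claim 16.** *For small $h$, $E_1^-(S)\le Ch$ and $E_2^+(S)-E_1^-(S)\ge ch^{4/3}$.*

**Claim 17.** *For small $h$, $E_1^-(H)\le E_1^-(S)+Ch^{3/2}$. If $E_2^+(H)=O(h)$, then also $E_2^+(S)\le E_2^+(H)+O(h^{3/2})$.*

*Proof (of Theorem 12).* Suppose that $E_2^+(H)\le E_1^-(H)$. Then the two claims give
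$$ch^{4/3}\le E_2^+(S)-E_1^-(S)\le Ch^{3/2},$$
which is false for small $h$. So $\Lambda_1^+>\Lambda_1^->\Lambda_2^+$, and Lemma 15 completes the proof. □

*Proof (of Claim 16).* We have $U(x)\le C|x-x_*|^2$ for each zero $x_*$ of $Q$. An odd test function made of two bumps of width $\sqrt h$ therefore gives $E_1^-(S)\le Ch$.

For the gap, it suffices to show that every sequence $h\to0$ has a subsequence along which the gap is at least a positive multiple of $h^{4/3}$.

We use the following compactness fact. If potentials $W_h\ge c|z|^2-C$ converge locally uniformly to $W$, then the min–max values of $-c_1\Delta+W_h$ converge to those of $-c_1\Delta+W$. For even potentials this holds in each parity class. It also holds on half-spaces increasing to $\mathbb R^d$, with Dirichlet or Neumann conditions. The upper bound comes from compactly supported test functions. For the lower bound, normalized functions of bounded energy are precompact in $L^2$ by Rellich's theorem, and the energy is lower semicontinuous.

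*Case $D<2$.* By regularity, $w$ has a right derivative $w'(0)$, which is positive by (6). Substitute $x=\sqrt h\,z$. Then $S/h=-c_1\Delta+W_h$, where
$$W_h(z)=\frac{w(Q(\sqrt h z))}h\longrightarrow\frac{w'(0)}2\big(\beta^2z_1^2+|z_\perp|^2\big),\qquad\beta=\sqrt{1-D^2/4}.$$
The limit is a harmonic oscillator. Its eigenvalues are $e_0+\omega_0(\beta k_1+k_2+\dots+k_d)$ for integers $k_i\ge0$ and some $\omega_0>0$. The corresponding parity is $(-1)^{k_1}$. Since $0<\beta<1$,
$$\big(E_2^+(S)-E_1^-(S)\big)/h\to\omega_0\big(\min(2\beta,1)-\beta\big)>0 .$$

*Case $D>2$.* The even and odd problems are the Neumann and Dirichlet problems on $x_1>0$. Substitute $x=s_*e_1+\sqrt h\,z$. By (6), the rescaled potentials satisfy $W_h\asymp|z|^2$ and $|\nabla W_h|\le C|z|$ on the rescaled half-space. Along a subsequence they converge locally uniformly to some $W\asymp|z|^2$.

Then $E_1^-(S)/h$ tends to the first eigenvalue of $-c_1\Delta+W$ on $\mathbb R^d$, and $E_2^+(S)/h$ tends to the second. These differ, because the ground state of a Schrödinger operator is simple.

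*Case $D=2$.* Let $L_h=-c_1h^2\Delta_\perp+w(|x_\perp|^2/2)$ on $\mathbb R^{d-1}$, with unit ground state $\zeta_h$ and lowest eigenvalue $e_h$. The preceding compactness argument shows that $L_h$ has spectral gap at least $ch$. Substituting $x_1=h^{1/3}z$ gives
$$h^{-4/3}(S-e_h)=-c_1\partial_z^2+h^{-4/3}(L_h-e_h)+R_h,$$
where
$$R_h=h^{-4/3}\Big[w\big(\tfrac12|x_\perp|^2+q(h^{1/3}z)\big)-w\big(\tfrac12|x_\perp|^2\big)\Big].$$
By (6), uniformly in $x_\perp$, we have $R_h\asymp\min(z^4,h^{-2/3}z^2)$ and $|\partial_zR_h|\le C|z|^3$. So, along a subsequence, $W_h(z)=\int R_h\zeta_h^2\,dx_\perp$ converges locally uniformly to an even function $W\asymp z^4$.

We check that
$$h^{-4/3}(E_j^\pm(S)-e_h)\to E_j^\pm(-c_1\partial_z^2+W).$$
Test functions $\varphi(z)\zeta_h(x_\perp)$ give the upper bound. For the lower bound, take a unit vector $u$ of bounded rescaled energy. Write $u=\varphi\zeta_h+u_\perp$, with $u_\perp$ orthogonal to $\zeta_h$ for each $z$. Then
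$$\|u_\perp\|^2=O(h^{1/3}),\qquad\|\varphi'\|\le\|\partial_zu\|,\qquad\int z^2\varphi^2=O(1).$$
For fixed $M$, the function $R_h$ is uniformly bounded on $|z|\le M$. Hence
$$\int R_hu^2\ge\int_{|z|\le M}W_h\varphi^2-o(1).$$
Compactness and lower semicontinuity, followed by $M\to\infty$, give the lower bound.

The eigenvalues of the one-dimensional limit are simple, and their eigenfunctions alternate in parity. So its first odd eigenvalue is strictly below its second even eigenvalue. □

*Proof (of Claim 17).* We first estimate the kernel near the maxima of $\lambda$. The function $Q$ is nonnegative with bounded Hessian, so $|\nabla Q|\le C\sqrt Q$. Thus for $|y-x|=O(h)$,
$$|Q(y)-Q(x)|\le C\big(h\sqrt{Q(x)}+h^2\big)\le C\delta_h(x),\qquad\delta_h:=\sqrt h\,Q+h^{3/2}.\tag{7}$$

Let $Q(x)\le s_0$. By (7) and Theorem 8, the ratios $m(y)/m(x)$ and $g(y)/g(x)$ are $1+O(\delta_h(x))$ on $B(x,2h)$. A curve from $x$ of weighted length below $2\varepsilon$ stays in this ball. Hence the $\rho$-ball of radius $\varepsilon$ about $x$ lies between the Euclidean balls of radii $(1\pm C\delta_h(x))hg_*/g(x)$. Since $(m/m_*)(g_*/g)^d=1-U$ at $x$, we get
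$$|V-U|\le C\big(\sqrt h\,U+h^{3/2}\big)\qquad\text{on }\{Q\le s_0\}.\tag{8}$$
The same estimates show that, with $h'=(1-C\sqrt h)h$,
$$\kappa(x,y)\ge(1-C\sqrt h)\frac{1(|x-y|\le h')}{|B_{h'}|}\qquad\text{if }\min(Q(x),Q(y))\le4\sqrt h .\tag{9}$$

Let $J(\xi)$ be the average of $\cos(\xi\cdot z)$ over the unit ball. With the unitary Fourier transform,
$$\mathcal E_h(u):=\frac1{2|B_h|}\iint_{|x-y|\le h}(u(x)-u(y))^2=\int(1-J(h\xi))|\hat u(\xi)|^2\,d\xi .$$
We have $J(\xi)=1-c_1|\xi|^2+O(|\xi|^4)$ near zero, $|J|<1$ away from zero, and $J(\xi)=O(|\xi|^{-(d+1)/2})$ at infinity. Together with $1-\cos s\le s^2/2$, these facts give
$$\frac{c_1|\xi|^2}{1+C|\xi|^2}\le1-J(\xi)\le c_1|\xi|^2,\qquad J(\xi)^2\le\frac1{1+c|\xi|^2}.\tag{10}$$

*From $S$ to $H$.* Let $u$ be a unit odd eigenfunction of $S$ with eigenvalue $E=E_1^-(S)\le Ch$. Let $0\le\chi\le1$ be a fixed even Lipschitz function that equals $1$ on $\{Q\le s_0/2\}$ and $0$ on $\{Q\ge s_0\}$. Then $\|\chi u\|^2\ge1-Ch$, and integration by parts gives
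$$\langle\chi u,S\chi u\rangle=E\|\chi u\|^2+c_1h^2\int|\nabla\chi|^2u^2\le E+Ch^2 .$$
By (3), (4), (8) and (10),
$$\langle\chi u,H\chi u\rangle\le(1+C\sqrt h)\langle\chi u,S\chi u\rangle+Ch^{3/2}.$$
This proves the first assertion.

*From $H$ to $S$.* Now let $E=E_2^+(H)=O(h)$. Let $u$ be a unit vector in the span of the two lowest even eigenfunctions of $H$. We localize $u$ and then smooth it.

Let $\vartheta$ be $\pi/2$ times the truncation of $h^{-1/4}\sqrt Q-1$ to $[0,1]$. It is even and $Ch^{-1/4}$-Lipschitz. Put $v=u\cos\vartheta$ and $v'=u\sin\vartheta$. Then $v$ is supported in $\{Q\le4\sqrt h\}$, and (5) gives $\|v\|^2\ge1-C\sqrt h$. By (3),
$$\langle v,Hv\rangle+\langle v',Hv'\rangle-\langle u,Hu\rangle=\iint\kappa(x,y)\big(1-\cos(\vartheta(x)-\vartheta(y))\big)u(x)u(y)\le Ch^{3/2}.$$
Since $H\ge0$, equations (4), (8) and (9) now give
$$\mathcal E_{h'}(v)+\int Uv^2\le E+Ch^{3/2}.\tag{11}$$

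Let $\tilde v$ be the average of $v$ over balls of radius $Mh'$, where $M$ is a large constant. This averaging multiplies $\hat v$ by $J(Mh'\xi)$. So (10) gives
$$c_1h'^2\|\nabla\tilde v\|^2\le\mathcal E_{h'}(v),\qquad\|v\|^2-\|\tilde v\|^2\le C\mathcal E_{h'}(v)\le Ch .$$
By Jensen's inequality, (6) and (7),
$$\int U\tilde v^2\le(1+C\sqrt h)\int Uv^2+Ch^{3/2}.$$
Combining these bounds with (11), we get $\|\tilde v\|^2\ge1-C\sqrt h$ and $\langle\tilde v,S\tilde v\rangle\le(E+Ch^{3/2})\|\tilde v\|^2$.

The map $u\mapsto\tilde v$ is linear, preserves evenness, and is injective on the two-dimensional span. The min–max principle gives the second assertion. □

## 4 Optimal Recovery for the GGBM

### 4.1 Proof: Clustering by graph powering

*Proof (of Theorem 5).* Define two oracle labelings by $Y_v^\pm=\pm\operatorname{sign}((p_v)_1)$ for $v\in\mathcal G$, and $Y_v^\pm=-1$ otherwise. Given the positions, the labels are independent with means $\tau(p_v)$. The function $\tau$ is odd, while $f$ and $m$ are even. So Chebyshev's inequality and Lemma 9 give
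$$\tfrac1n\langle X,Y^\pm\rangle\to\pm\int|\tau|\,d\nu-\int\tau\,(f-m)\,dx=\pm\int|\tau|\,d\nu$$
in probability. Both labelings thus have agreement $a^*+o(1)$.

It suffices to show that $\hat X$ differs from one of $Y^\pm$ on $o(n)$ vertices, uniformly over the allowed $r$ and the choices of eigenvectors. By passing to subsequences, we may assume that the realizations are convergent and that $Tr\to\varepsilon\in[\varepsilon_1,\varepsilon_0]$. Regularity leaves two cases.

*One giant: $\lambda(0)>\lambda_c$.* Take $\varepsilon_0$ small enough for Theorem 12, and let $\psi$ be the unit second eigenfunction. By Theorem 11, $\phi_2$ vanishes outside $\mathcal G$, and $\|\phi_2\mp\psi^{(n)}\|=o(1)$ for one choice of sign.

Fix $\delta>0$. Suppose that $v\in\mathcal G$ has $|\psi(p_v)|\ge\delta$ and that $\phi_2(v)$ does not have the strict sign of $\pm\psi(p_v)$. Then $v$ contributes at least $\delta^2/n$ to $\|\phi_2\mp\psi^{(n)}\|^2$. So there are $o(n)$ such vertices. Moreover,
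$$\limsup_n\nu_n\{|\psi|<\delta\}\le\nu\{|\psi|\le\delta\},$$
and the right side tends to zero with $\delta$ by Theorem 12. Hence $\phi_2(v)$ has the sign $Y_v^\pm$ for all but $o(n)$ vertices of $\mathcal G$.

*Two giants: $\lambda(0)<\lambda_c$.* Let $V_\pm$ be the union of the components of $G$ that meet $\Omega_\pm$. For small $\delta$, the set $\Omega^\delta$ lies at positive distance from the mirror. By (2), we may therefore assume that $V_+$ and $V_-$ are disjoint.

The matrix $A^{(r)}$ splits into blocks on $V_+$, on $V_-$ and on the remaining vertices. The proof of Theorem 11 shows that the last block has norm $o(n)$. That proof also applies to each of the first two blocks, with $\Omega_\pm$ in place of $\Omega$.

By Lemma 13 and symmetry, the two limiting operators have the same top eigenvalue. In each it is simple, with a strictly positive eigenfunction. So the top two eigenvectors of $A^{(r)}$ span the same space as the nonnegative unit top eigenvectors $\xi_\pm$ of the two blocks. As in the first case, the support of $\xi_\pm$ differs from $\mathcal G\cap\Omega_\pm$ in $o(n)$ vertices.

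Since $\phi_1\ge0$, we have $\phi_1=a\xi_++b\xi_-$ with $a,b\ge0$, and $\phi_2=\pm(b\xi_+-a\xi_-)$. The nonempty set $\{\phi_2>0\}$ is therefore the support of $\xi_+$ or of $\xi_-$, as required.

In both cases, $\phi_2$ has at most $(\nu(\Omega)/2+o(1))n$ entries of each strict sign. Since $\nu(\Omega)<1$, its median is $0$. □

### 4.2 Proof: No algorithm does better

*Proof (of Theorem 6).* Let $\hat X$ be computed from $G$ and independent randomness. Conditioning on the positions and on that randomness, Chebyshev's inequality and Lemma 9 give
$$\frac1n\Big|\sum_{v\in\mathcal G}\hat X_vX_v\Big|\le\int|\tau|\,d\nu+o(1)$$
in probability. We show that the other vertices contribute $o(n)$.

Let $\theta_M(s)$ be the probability that an added point lies in a component of more than $M$ vertices at intensity $s$. This is a local event. By Poisson approximation, the expected proportion of vertices of $G$ in components of more than $M$ vertices tends to $\int\theta_M(\lambda)f$. As $M\to\infty$, this decreases to $\nu(\Omega)$. For large $n$ these vertices include $\mathcal G$, and $\mathbb E|\mathcal G|/n\to\nu(\Omega)$. It therefore suffices to treat components of at most $M$ vertices, for each fixed $M$.

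Fix one of the finitely many rooted connected graphs with at most $M$ vertices. Let $\mathcal O$ be the set of vertices whose rooted component is isomorphic to it, and put $Z=\sum_{v\in\mathcal O}X_v$.

Reflecting all positions and negating all labels preserves both the law of the model and the graph. So $\mathbb EZ=0$. The number of components adjacent to an inserted point is bounded in terms of $d$. Resampling one vertex therefore changes $Z$ by $O(M)$, and the Efron–Stein inequality gives $\mathbb EZ^2=O(M^2n)$.

Let $\pi$ be a uniformly random automorphism of $G$. By exchangeability of the vertices, $(G,\hat X,X\circ\pi)$ has the same law as $(G,\hat X,X)$.

Let $\mathcal D$ be the set of ordered pairs of vertices of $\mathcal O$ in different components. At most $Mn$ pairs of $\mathcal O^2$ lie outside $\mathcal D$. The automorphism group acts transitively on $\mathcal D$, so for $(u,v)\in\mathcal D$,
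$$\big|\mathbb E_\pi X_{\pi u}X_{\pi v}\big|=\frac1{|\mathcal D|}\Big|\sum_{(u',v')\in\mathcal D}X_{u'}X_{v'}\Big|\le\frac{Z^2+Mn}{|\mathcal D|}.$$
Consequently,
$$\mathbb E\Big(\sum_{v\in\mathcal O}\hat X_vX_v\Big)^2\le\mathbb EZ^2+2Mn=O(M^2n).$$
Each of the finitely many classes $\mathcal O$ thus contributes $o(n)$ in probability. □

*Proof (of Corollary 7).* Let $t$ be regular. By Lemmas 9 and 10, the empirical law of $Td_G(u,v)$ over connected pairs converges to the law of $\rho$ under $\nu\otimes\nu$, conditioned on $\rho<\infty$. This law has no atom at zero. So whp $T\ell(G)$ lies between two positive constants, and Theorems 5 and 6 give item 1.

For item 2, the first $\lfloor(1-\delta)n\rfloor$ vertices induce a GGBM with parameter $t(1-\delta)^{1/d}$. This value is regular for almost every small $\delta$. Apply item 1 to that subgraph and label the other vertices arbitrarily. The loss in agreement tends to zero with $\delta$, because $a^*$ is continuous in $t$ by dominated convergence. □

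### 4.3 Conjecture: The diameter and the exceptional parameters

Conjecture 2 of [1] takes $r=\varepsilon\operatorname{diam}(G)$, where we read the diameter as the largest finite distance. We have $\operatorname{diam}(G)\ge\ell(G)\ge c/T$ whp. Since Theorem 5 is uniform in $r$, it would cover this choice at every regular $t$ if the following held.

**Conjecture 18.** *For $t>t_c$, there is $C$ such that $\operatorname{diam}(G)\le Cn^{1/d}$ whp.*

We have not proved this. It requires control of the longest near-critical branches along $\{\lambda=\lambda_c\}$. Those branches hold only $o(n)$ vertices, so they affect neither the limit of $T\ell(G)$ nor the limiting operator.

We also expect Theorem 5 to hold at every $t>t_c$. For $D=2$ this is proved above. For $D<2$ it would follow if $\mu$ had a left derivative everywhere. For $D>2$ the only missing value is the one at which the two giants merge.

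## References

[1] E. Abbe, E. Boix-Adserà, P. Ralli and C. Sandon. "Graph powering and spectral robustness". In: *SIAM Journal on Mathematics of Data Science* 2.1 (2020). Numbering follows arXiv:1809.04818.

[2] K. Avrachenkov, A. Bobu and M. Dreveton. "Higher-order spectral clustering for geometric graphs". arXiv:2009.11353 (2020).

[3] K. Avrachenkov, L. S. Sibemberg and A. Van Werde. "Spectral graph clustering with inhomogeneous latent geometry". arXiv:2608.11321 (2026).

[4] E. Boix. "Clustering in the Geometric Block Model". PACM Certificate Independent Work, advised by E. Abbe, Princeton University.

[5] C. Davis and W. M. Kahan. "The rotation of eigenvectors by a perturbation. III". In: *SIAM Journal on Numerical Analysis* 7.1 (1970), pp. 1–46.

[6] K. Dubin and C. Gorski. "Lipschitz continuity of the time constant for continuum percolation". arXiv:2605.31568 (2026).

[7] K. Dubin, C. Gorski and M. Michelen. "The geometry of the giant component of random geometric graphs". arXiv:2606.01627 (2026).

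[8] M. Fernandez V and Y. Zhu. "Spectral concentration and recovery in sparse high-dimensional random geometric graphs". arXiv:2607.14304 (2026).

[9] S. J. Hwang, S. B. Damelin and A. O. Hero III. "Shortest path through random points". In: *Annals of Applied Probability* 26.5 (2016).

[10] V. Koltchinskii and E. Giné. "Random matrix approximation of spectra of integral operators". In: *Bernoulli* 6.1 (2000).

[11] G. Last, M. D. Penrose and S. Zuyev. "On the capacity functional of the infinite cluster of a Boolean model". In: *Annals of Applied Probability* 27.3 (2017). arXiv:1601.04945.

[12] S. Li and T. Schramm. "Spectral clustering in the Gaussian mixture block model". arXiv:2305.00979 (2023).

[13] L. Massoulié. "Community detection thresholds and the weak Ramanujan property". In: *Proceedings of the 46th ACM Symposium on Theory of Computing* (2014), pp. 694–703.

[14] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

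[15] T. Shi, M. Belkin and B. Yu. "Data spectroscopy: eigenspaces of convolution operators and clustering". In: *Annals of Statistics* 37.6B (2009).

[16] B. Simon. "Semiclassical analysis of low lying eigenvalues. I. Non-degenerate minima: asymptotic expansions". In: *Annales de l'Institut Henri Poincaré A* 38.3 (1983).

[17] C.-L. Yao, G. Chen and T.-D. Guo. "Large deviations for the graph distance in supercritical continuum percolation". In: *Journal of Applied Probability* 48.1 (2011), pp. 154–172.
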